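\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sign}}

\title{\bf Sharp Constraints on the Diffusion Control in the Null
Controllability of Stochastic Heat Equations with Random Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic heat equation with bounded random coefficients is null
controllable by a localized drift control together with a diffusion control
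acting on the whole domain. The adapted lifting of L\"u and Wang carries convex
constraints over to the drift control, but not to the diffusion control. We
determine how far the latter can be constrained, within the usual class of
square-integrable adapted controls.

For all bounded predictable coefficients there is a null control whose energy
is bounded almost surely by a deterministic constant. No better integrability
in time is possible. We construct a smooth, arbitrarily small, path-dependent
random potential with the following property. If the initial state does not
vanish outside the closure of the drift control region, then neither the
positive nor the negative part of a null diffusion control belongs to
$L^q(\Omega;L^p(0,T;L^2))$, for any $p>2$ and $q>0$. This excludes sign and box
constraints. When the drift control region is not dense, we also show that a
diffusion control with a bounded deterministic gain $\gamma(t)$ gives null
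controllability for all bounded coefficients if and only if $|\gamma|$ is
bounded away from zero on some interval. A time set of nearly full measure need
not suffice. Finally, for bounded random targets and bounded drift controls,
the exponential tail of the energy of the lifted control is optimal in general.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns constraints on the diffusion control of a stochastic heat
equation. Fix $T>0$ and a one-dimensional Brownian motion $W$ on a complete
probability space $(\Omega,\F,\PP)$. Let $\mathbb F=\{\F_t\}_{0\le t\le T}$ be
its augmented natural filtration, and write $\E_t=\E[\,\cdot\mid\F_t]$. For a
Hilbert space $E$, the space $L^2_{\mathbb F}(s,r;E)$ consists of the
predictable square-integrable processes, and
$C_{\mathbb F}([s,r];L^2(\Omega;E))$ of the adapted mean-square continuous ones.
The positive and negative parts of a function $v$ are $v^+$ and $v^-$.

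Let $G\subset\R^n$, $n\ge1$, be a bounded domain of class $C^2$, let
$G_0\subset G$ be nonempty and open, and put $H=L^2(G)$. The control system is
\begin{equation}\label{eq:system}
\begin{cases}
dy=(\Delta y+a_1y+\one_{G_0}u)\,dt+(a_2y+\gamma(t)v)\,dW(t)
   &\text{in }(0,T)\times G,\\
y=0&\text{on }(0,T)\times\partial G,\\
y(0)=y_0\in H.
\end{cases}
\end{equation}
The coefficients $a_1,a_2$ are real, bounded and predictable. The gain
$\gamma\in L^\infty(0,T)$ is deterministic, and the standard case is
$\gamma=1$. Controls always satisfy $u\in L^2_{\mathbb F}(0,T;L^2(G_0))$ and
$v\in L^2_{\mathbb F}(0,T;H)$. We call $(u,v)$ a \emph{null control} if $y(T)=0$
almost surely.

For $\gamma=1$, null controls exist by a theorem of Tang and Zhang \cite{TZ}.
L\"u and Wang \cite{LW} gave a new proof. They control each sample path
deterministically, take conditional expectations, and let $v$ supply the
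resulting martingale term. This lifting preserves closed convex constraints on
$y$ and $u$. Two restrictions remain, and both concern $v$. The lifting needs a
uniformly bounded right inverse of the diffusion control operator, which here
means $1/\gamma\in L^\infty$. Also, as they remark after
\cite[Theorem~2.4]{LW}, it gives no sign or box constraint on $v$. We ask
whether these restrictions come from the method or from the equation.

The difficulty is that the target is zero. For exact controllability one
obstructs a weak diffusion control by choosing a target with a bad martingale
representation. Here the obstruction has to come from the coefficients. It has
to defeat every drift control, although each sample path is null controllable
with a uniform cost.

Our main result, Theorem~\ref{thm:unique}, provides such an obstruction. It is
a local backward uniqueness theorem, with no boundary condition, for a
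particular random potential. It assumes only a one-sided bound on the diffusion
term. The potential consists of short pulses with random signs. Each sign is
drawn just before its pulse, at times when the diffusion control is weak in one
direction. A localized drift control can extinguish a distant state only by
creating rapid oscillations there. The pulses convert a small part of these
oscillations into a random low-frequency component, which the diffusion control
cannot cancel. In the opposite direction, Theorem~\ref{thm:bounded} shows that
uniform samplewise null controllability gives adapted controls whose energy is
bounded along every path.

These two theorems and a martingale estimate give the following conclusions.
In (i) and (ii) we assume $G\setminus\overline{G_0}\ne\emptyset$.
\begin{enumerate}[label=(\roman*)]
\item Let $\gamma=1$, $1\le p\le\infty$ and $0<q\le\infty$. Null controls with
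$v\in L^q(\Omega;L^p(0,T;H))$ exist for all coefficients and initial states if
and only if $p\le2$. One smooth potential rules out all $p>2$, for $v^+$ and
$v^-$ separately. See Theorem~\ref{thm:integrability}.
\item System \eqref{eq:system} is null controllable for all coefficients if and
only if $1/\gamma$ is essentially bounded on some interval. See
Theorem~\ref{thm:gain}.
\item For the random targets of \cite[Theorem~5.2]{LW}, the energy of the lifted
diffusion control has an exponential moment. For one such target, no choice of
controls with bounded $u$ has a tail lighter than exponential. See
Proposition~\ref{prop:targets}.
\end{enumerate}

Conclusions (i) and (ii) contrast with the deterministic theory. Heat equations
with bounded potentials have bounded null controls \cite{FCZ}, and in convex
domains Phung and Wang \cite{PW} control them from any time set of positive
measure. Stochastic results with measurable control sets were obtained by L\"u
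\cite{Lu} for spatially constant noise coefficients; see also \cite{LiuWu}. For
exact controllability, the need for a full diffusion control goes back to Peng
\cite{Peng} in finite dimensions, and it was shown for stochastic waves in
\cite{LZwave}.

The closest negative result is due to Huang and Liu \cite{HL}. For a smooth
deterministic noise coefficient in one space dimension, they show that null
controllability fails when $v=0$. Analytic noise coefficients are treated in
\cite{LWan}. In the present paper the diffusion control is available at every
point of $G$, and in (i) at every time. An example with deterministic $a_1$
cannot give (i): the choice $v=-a_2y$ then removes the noise, and this control
is bounded in $H$. We do not know of earlier results that decide (i) or (ii).

Two of our devices are borrowed. Stopping a square function at a fixed level
comes from weak-type martingale inequalities \cite{Burk}. The indefinite
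functional \eqref{eq:functional} resembles the cone conditions of inertial
manifold theory \cite{MPS}.

Section~\ref{sec:framework} proves the two general theorems.
Sections~\ref{sec:integrability}, \ref{sec:gain} and~\ref{sec:targets} establish
(i), (ii) and (iii). Appendix~\ref{app} contains a deterministic weighted
estimate.

\section{Framework: Pathwise Energy Bounds and One-Sided Backward Uniqueness}
\label{sec:framework}

The letters $\cC$ and $c$ denote positive constants whose values may vary.

\subsection{Null controls with pathwise bounded energy}

In this subsection $H$ and $U$ are arbitrary real separable Hilbert spaces. As
in \cite{LW}, let $\mathcal A=\mathcal A_0+N$, where $\mathcal A_0$ generates a
$C_0$-semigroup on $H$. Its domain $\mathcal D$ carries the graph norm. The
families $N,C$ in $\mathcal L(H)$ and $B$ in $\mathcal L(U;H)$ are strongly
predictable and uniformly bounded. Fix $s<T$ and
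$X_s\in L^2_{\F_s}(\Omega;H)$, and consider
\begin{equation}\label{eq:abstract}
dX=(\mathcal AX+Bu)\,dt+(CX+v)\,dW(t),\qquad X(s)=X_s.
\end{equation}

\begin{theorem}\label{thm:bounded}
Let $R>0$, and let $K\subset U$ be bounded, closed and convex, with $0\in K$.
Suppose that for almost every $\omega$ there are
$\widetilde X\in H^1(s,T;H)\cap L^2(s,T;\mathcal D)$ and a $K$-valued
$\widetilde u\in L^2(s,T;U)$ such that
\[
\widetilde X'=\mathcal A\widetilde X+B\widetilde u,\quad
\widetilde X(s)=X_s(\omega),\quad \widetilde X(T)=0,\quad
\|\widetilde X'\|_{L^1(s,T;H)}+\|C\widetilde X\|_{L^2(s,T;H)}\le R.
\]
Then there are predictable controls for which the solution of
\eqref{eq:abstract} satisfies $X(T)=0$ and
\begin{equation}\label{eq:class}
u\in2K\quad\text{for a.e. }(\omega,t),\qquad
\|v\|_{L^2(s,T;H)}\le12R\quad\text{almost surely}.
\end{equation}
\end{theorem}

The samplewise pairs need not be measurable in $\omega$.

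\begin{proof}
\textbf{Step 1. Separate zero from the reachable set.}
The controls satisfying \eqref{eq:class} form a bounded closed convex subset of
$L^2_{\mathbb F}(s,T;U\times H)$. Their terminal states therefore form a weakly
compact convex subset of $L^2_{\F_T}(\Omega;H)$. Suppose that this set omits
zero. Then there is $Y_T$ with $\E\langle X(T),Y_T\rangle\ge1$ for all these
controls. The backward equation
\[
dY=-(\mathcal A^*Y+C^*Z)\,dt+Z\,dW(t),\qquad Y(T)=Y_T,
\]
has a square-integrable adapted mild solution $(Y,Z)$, and $Y$ has continuous
paths \cite[Chapter~4]{LZ}. Put $\lambda=\langle X_s,Y(s)\rangle$. The duality
identity gives
\begin{equation}\label{eq:separation}
\E\lambda+\E\int_s^T\bigl(\langle u,B^*Y\rangle+\langle v,Z\rangle\bigr)\,dt\ge1
\quad\text{whenever \eqref{eq:class} holds}.
\end{equation}

\textbf{Step 2. Estimate $\lambda$ along each path.}
Set
\[
M(t)=\int_s^tZ\,dW,\qquad Q(t)=\int_s^t\|Z\|_H^2\,dr,\qquad
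I=\int_s^T\sup_{z\in K}\langle z,-B^*Y\rangle\,dt\ge0.
\]
Almost surely, $Y-M\in C([s,T];H)\cap H^1(s,T;\mathcal D^*)$, and its derivative
acts on $x\in\mathcal D$ as $-\langle Y,\mathcal Ax\rangle-\langle Z,Cx\rangle$.
Fix such an $\omega$ and a samplewise pair. Mollification in time justifies the
product rule
\[
\frac d{dt}\langle\widetilde X,Y-M\rangle
=\langle\widetilde u,B^*Y\rangle-\langle\widetilde X',M\rangle
-\langle C\widetilde X,Z\rangle.
\]
Since $\widetilde X(T)=0$ and $M(s)=0$, integration yields
\begin{equation}\label{eq:pathwise}
\lambda\le I+R\Bigl(\sup_{s\le t\le T}\|M(t)\|_H+Q(T)^{1/2}\Bigr)
\quad\text{almost surely}.
\end{equation}

\textbf{Step 3. Stop the square function.}
We work on the $\F_s$-measurable event $\{\lambda>0\}$ and put
$\rho=\lambda/(6R)$. Let $\tau$ be the first time at which $Q=\rho^2$, with
$\tau=T$ if there is none. Doob's inequality gives
$\E_s\sup_t\|M(t\wedge\tau)\|_H\le2\rho$. Multiplying \eqref{eq:pathwise} by the
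indicator of $\{Q(T)<\rho^2\}$ and applying $\E_s$, we get
\[
\lambda\,\PP\bigl(Q(T)<\rho^2\mid\F_s\bigr)\le\E_sI+3R\rho=\E_sI+\lambda/2.
\]
The complementary conditional probability is at most $\rho^{-2}\E_sQ(\tau)$.
Hence
\begin{equation}\label{eq:lambda}
\lambda\le2\E_sI+12R\rho^{-1}\E_sQ(\tau)\quad\text{on }\{\lambda>0\}.
\end{equation}
Take $v=-12R\rho^{-1}\one_{\{t\le\tau\}}Z$ on $\{\lambda>0\}$ and $v=0$
elsewhere. This control satisfies \eqref{eq:class}. By choosing the values of
$u$ in a countable dense subset of $2K$, we can bring
$\E\int_s^T\langle u,B^*Y\rangle\,dt$ arbitrarily close to $-2\E I$. By
\eqref{eq:lambda}, the infimum of the left side of \eqref{eq:separation} is at
most $\E\lambda-\E\lambda^+\le0$. This is a contradiction.
\end{proof}

\subsection{One-sided backward uniqueness}

We call $\gamma\in L^\infty(0,T)$ \emph{degenerate} if
$\operatorname{ess\,inf}_I|\gamma|=0$ for every nonempty open interval
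$I\subset(0,T)$. A \emph{smooth potential} is a real predictable field with
sample paths in $C^\infty([0,T]\times\R^n)$, each derivative of which is bounded
by a deterministic constant.

\begin{theorem}\label{thm:unique}
Let $\gamma$ be degenerate, $l\in\mathbb N$ and $\varepsilon>0$. There is a
smooth potential $a$, with $\|a\|_{C^l}\le\varepsilon$ almost surely, which has
the following property. Let $O\subset\R^n$ be open. Let
$y\in C_{\mathbb F}([0,T];L^2(\Omega;L^2(O)))$ and
$\Sigma\in L^2_{\mathbb F}(0,T;L^2(O))$ satisfy
\begin{equation}\label{eq:local}
dy=(\Delta y+ay)\,dt+\Sigma\,dW(t)
\end{equation}
against test functions in $C_c^\infty(O)$. Suppose that, for some measurable
$\zeta\ge0$ and some $q>0$,
\begin{equation}\label{eq:onesided}
\Sigma\ge-|\gamma(t)|\,\zeta\quad\text{a.e.},\qquad
\E\|\zeta\|_{L^2((0,T)\times O)}^q<\infty.
\end{equation}
If $y(T)=0$ in $O$ almost surely, then $y(0)=0$ in $O$.
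\end{theorem}

The proof occupies the rest of this section. We first study a single pulse.

\subsubsection{The conjugated heat flow}

Let $\TT=\R^n/\mathbb Z^n$, with frequencies $\xi\in2\pi\mathbb Z^n$. The norm of
$\mathcal H=H^{-n}(\TT)$ is given by
$|f|^2=\sum_\xi(1+|\xi|^2)^{-n}|\widehat f(\xi)|^2$. Since $H^n(\TT)$ is an
algebra contained in $L^\infty$,
\begin{equation}\label{eq:sobolev}
|f|\le\|f\|_{L^2},\qquad |f|\le\cC\|f\|_{L^1},\qquad
|\psi f|\le\cC\|\psi\|_{H^n}|f|.
\end{equation}
Fix a smooth vector field $\mathbf b$ and a smooth function $V$ on $\TT$ such
that $V>0$ away from the origin and
\[
\mathbf b(x)=4|x|^2x,\qquad V(x)=16|x|^6\qquad\text{for }|x|\le1/4.
\]
Translate both so that they are centered at a point $x_0$, and define
\[
L=\Delta+2\mu\,\mathbf b\cdot\nabla+\mu\operatorname{div}\mathbf b+\mu^2V,
\qquad S(t)=e^{tL}.
\]
If $w(x)=e^{-\mu|x-x_0|^4}$, then $w\Delta z=L(wz)$ in $\{|x-x_0|<1/4\}$.

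For integers $k\ge31n$ and $\mu\ge2$, put
\begin{equation}\label{eq:parameters}
\eta=\mu^{-k},\qquad 2\delta=T\mu^{-4},\qquad \kappa=\mu^{1/4},\qquad
m=18k+4n+6.
\end{equation}
We use a second, much weaker, Hilbert norm:
\[
|f|_*^2=\sum_\xi\frac{|\widehat f(\xi)|^2}{\varpi(\xi)},\qquad
\varpi(\xi)=\sum_{|\alpha|\le m}(\xi/\kappa)^{2\alpha}.
\]
Since $\varpi(0)=1$ and $m\ge n$,
\begin{equation}\label{eq:norms}
|\langle f,1\rangle|\le|f|_*\le\cC\mu^n|f|.
\end{equation}
In the next two lemmas, $\cC$ and $c$ depend only on $n$ and $T$. The phrase
``$\mu$ large'' means $\mu\ge\mu_0(k)$, where $\mu_0(k)$ depends only on $k,n,T$.
Nothing depends on $x_0$.

\begin{lemma}\label{lem:flow}
For $\mu$ large and $f\in\mathcal H$,
\begin{gather}
\|S(t)-e^{t\Delta}\|_{\mathcal L(\mathcal H)}\le\cC\mu^{-1}\le1,
\qquad 0\le t\le2\delta,\label{eq:close}\\
|f|_*^2\le e^{8\mu^{2/3}\delta}|S(2\delta)f|_*^2+\eta^3|f|^2.\label{eq:slow}
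\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app}. Estimate \eqref{eq:slow} says that the weak
norm decays at a rate $o(\mu)$, unless it is tiny compared with $|f|$. The
pulses deal with this exceptional case.

\subsubsection{The effect of one random pulse}

Let $e_1,\dots,e_\ell$ be the real trigonometric orthonormal basis of the
functions with frequencies $|\xi|\le\mu^3$. Let $\Pi$ be the projection onto
their span, and set $e_{\ell+i}=-e_i$. Listing each mode with both signs is what
allows a one-sided hypothesis. Fix $0\le\theta_0\in C_c^\infty(1,2)$ with
integral one, and put $\theta(t)=\delta^{-1}\theta_0(t/\delta)$. For
$f\in L^2(\Omega;\mathcal H)$ define
\begin{equation}\label{eq:functional}
\mathscr L(f)=\E|f|_*^2-\eta^{5/2}\,\E|f|^2.
\end{equation}

\begin{lemma}\label{lem:pulse}
Let $\sigma_1,\dots,\sigma_{2\ell}$ be independent symmetric signs, independent
of a $\sigma$-field $\mathcal G_0$. Let $\mathcal G_i$ be generated by
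$\mathcal G_0$ and $\sigma_1,\dots,\sigma_i$. Let $f$ be the pathwise mild
solution on $[0,2\delta]$ of
\[
f'=Lf+\eta\,\theta(t)\sum_{i=1}^{2\ell}\sigma_ie_if
+\sum_{i=1}^{2\ell}\sigma_ig_i+F,
\qquad f(0)\in L^2_{\mathcal G_0}(\Omega;\mathcal H).
\]
Assume that $g_i\in L^2_{\mathcal G_{i-1}}(\Omega;L^1((0,2\delta)\times\TT))$ is
nonnegative and vanishes for $t>\delta$. Let
$F\in L^2(\Omega;L^1(0,2\delta;\mathcal H))$ be arbitrary. Then, for $\mu$ large,
\begin{equation}\label{eq:pulse}
\mathscr L(f(0))\le e^{9\mu^{2/3}\delta}\mathscr L(f(2\delta))
+\eta^{-1}\,\E\|F\|_{L^1(0,2\delta;\mathcal H)}^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $f_0=f(0)$, $f_1=f(2\delta)$ and
$\mathcal E=\E\|F\|_{L^1(0,2\delta;\mathcal H)}^2$.

\textbf{Step 1. Expand the solution.}
We have $\ell\le\cC\mu^{3n}$ and $\|e_i\|_{H^n}\le\cC\mu^{3n}$. By
\eqref{eq:sobolev}, the pulse $\mathfrak a(t)=\eta\theta(t)\sum_i\sigma_ie_i$
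satisfies
\[
\int\|\mathfrak a(t)\|_{\mathcal L(\mathcal H)}\,dt\le\cC\widetilde\eta,
\qquad \widetilde\eta:=\eta\mu^{6n}\le\mu^{-1}.
\]
By the Dyson series, the propagator of $L+\mathfrak a$ from $\delta$ to $2\delta$
is $S(\delta)+U_1+U_2$, where
\[
U_1=\int_\delta^{2\delta}S(2\delta-t)\mathfrak a(t)S(t-\delta)\,dt,\qquad
\|U_1\|\le\cC\widetilde\eta,\qquad\|U_2\|\le\cC\widetilde\eta^2.
\]
Put $\Xi_i=\int_0^\delta S(\delta-t)g_i(t)\,dt$ and $\Xi=\sum_i\sigma_i\Xi_i$.
Then
\begin{equation}\label{eq:expansion}
f_1=S(2\delta)f_0+X+\mathcal R,\qquad
\begin{aligned}
X&=U_1S(\delta)f_0+S(\delta)\Xi,\\
\mathcal R&=U_2S(\delta)f_0+(U_1+U_2)\Xi+r_F,
\end{aligned}
\end{equation}
where $r_F$ is the contribution of $F$ and $\E|r_F|^2\le\cC\mathcal E$. Note that
$X=\sum_i\sigma_iX_i$, where $X_i$ is $\mathcal G_{i-1}$-measurable. Set
$\mathcal V=\E|X|_*^2$.

\textbf{Step 2. Bound the variance from below.}
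Let $\psi(t)=S(2\delta-t)^*1\in H^n(\TT)$, the adjoint being taken for the $L^2$
pairing. By \eqref{eq:close}, $\|\psi(t)-1\|_{H^n}\le\cC\mu^{-1}$, so
$\psi\ge1/2$. We have $\langle X_i,1\rangle=x_i+m_i$, where
\[
x_i=\eta\langle\Phi,e_i\rangle,\qquad
\Phi=\int\theta(t)\psi(t)S(t)f_0\,dt,\qquad
m_i=\int_0^\delta\langle g_i(t),\psi(t)\rangle\,dt.
\]
Here $x_{\ell+i}=-x_i$. Since $g_i\ge0$, \eqref{eq:sobolev} gives
$m_i\ge\frac12\|g_i\|_{L^1}\ge c|\Xi_i|$.

For real $x$ and $m',m''\ge0$, the number $P=(x+m')^2+(-x+m'')^2$ is at least
$x^2$. It follows that $m'^2+m''^2\le2P+4x^2\le6P$. By \eqref{eq:norms} and the
orthogonality of martingale differences,
$\mathcal V\ge\sum_i\E(x_i+m_i)^2$ and $\E|\Xi|^2=\sum_i\E|\Xi_i|^2$. Pairing $i$
with $\ell+i$, we obtain
\begin{equation}\label{eq:variance}
\eta^2\,\E\|\Pi\Phi\|_{L^2}^2+\E|\Xi|^2\le\cC\mathcal V.
\end{equation}

\textbf{Step 3. Control the stronger norm by the variance.}
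By \eqref{eq:sobolev} and \eqref{eq:close}, $\Phi$ differs in $\mathcal H$ from
$\int\theta(t)e^{t\Delta}f_0\,dt$ by at most $\cC\mu^{-1}|f_0|$. The multiplier
$\int\theta(t)e^{-t|\xi|^2}dt$ is at least $e^{-2\delta|\xi|^2}$. For
$|\xi|>\mu^3$ we have $e^{-2\delta|\xi|^2}\le e^{-T\mu^2}$. Therefore
\[
|S(2\delta)f_0|\le\|\Pi\Phi\|_{L^2}+\cC\mu^{-1}|f_0|.
\]
Together with \eqref{eq:expansion} and \eqref{eq:variance}, this gives
\begin{equation}\label{eq:strong}
\E|f_1|^2\le\cC\bigl(\eta^{-2}\mathcal V+\mu^{-2}\E|f_0|^2+\mathcal E\bigr).
\end{equation}

\textbf{Step 4. Combine the estimates.}
Since $k\ge31n$, we have $\mu^{4+26n}\le\mu^{-1}\eta^{-1}$. By \eqref{eq:norms}
and \eqref{eq:variance},
\begin{align*}
(1+\delta^{-1})\E|\mathcal R|_*^2
&\le\cC\mu^{4+2n}\bigl(\widetilde\eta^4\E|f_0|^2
   +\widetilde\eta^2\mathcal V+\mathcal E\bigr)\\
&\le\cC\bigl(\eta^3\E|f_0|^2+\eta\mathcal V+\mu^{-1}\eta^{-1}\mathcal E\bigr).
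\end{align*}
Because $\E[X\mid\mathcal G_0]=0$,
\[
\E|S(2\delta)f_0|_*^2+\mathcal V=\E|f_1-\mathcal R|_*^2
\le(1+\delta)\E|f_1|_*^2+(1+\delta^{-1})\E|\mathcal R|_*^2.
\]
We insert this in \eqref{eq:slow} and use
$e^{8\mu^{2/3}\delta}(1+\delta)\le e^{9\mu^{2/3}\delta}\le2$. Then we write
$\E|f_1|_*^2=\mathscr L(f_1)+\eta^{5/2}\E|f_1|^2$ and apply \eqref{eq:strong}.
The result is
\begin{align*}
\E|f_0|_*^2+\mathcal V\le{}&e^{9\mu^{2/3}\delta}\mathscr L(f_1)
+\cC\eta^{1/2}\mathcal V\\
&+\cC(\eta^{1/2}+\mu^{-2})\,\eta^{5/2}\E|f_0|^2+\cC\mu^{-1}\eta^{-1}\mathcal E.
\end{align*}
For $\mu$ large, the numbers $\cC\eta^{1/2}$, $\cC(\eta^{1/2}+\mu^{-2})$ and
$\cC\mu^{-1}$ are at most one. This proves \eqref{eq:pulse}.
\end{proof}

\subsubsection{Construction of the potential}

For a set $J\subset(0,T)$ of positive measure, put $W_J=\int_0^T\one_J\,dW$. For
$\lambda\in\R$, It\^o's formula for the conditional probability gives
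\begin{equation}\label{eq:clark}
\one_{\{\pm W_J>\lambda\}}=\PP(W_J>\lambda)\pm\int_0^Th\,dW.
\end{equation}
Here $h=0$ outside $J$. For $t\in J$, $h(t)$ is the centered Gaussian density
with variance $|J\cap(t,T)|$, evaluated at $\lambda\mp\int_0^t\one_J\,dW$. Thus
$h\ge0$. The martingale in \eqref{eq:clark} is bounded by one, so the
Burkholder--Davis--Gundy inequality bounds $\E\|h\|_{L^2(0,T)}^3$ by an absolute
constant.

For $k\ge31n$ choose integers $\mu_k\ge\max\{\mu_0(k),2^k\}$ with
$\mu_{k+1}\ge2\mu_k$. Let $\eta_k,\delta_k,\ell_k,\theta_k$ be the associated
quantities, and set
\[
\varepsilon_k=\exp(-e^{\mu_k}),\qquad
\mathcal T_k=\{t\in(0,T):|\gamma(t)|\le\varepsilon_k\}.
\]
Since $\gamma$ is degenerate, $\mathcal T_k$ meets every interval in a set of
positive measure.

Fix $k$, and put $t_j=2j\delta_k$ for $1\le j\le\mu_k^4$. For $j<\mu_k^4$, divide
$(t_j,t_j+\delta_k)$ into consecutive intervals $I_{j,1},\dots,I_{j,2\ell_k}$.
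Define
\[
\sigma_{j,i}=\sgn W_{I_{j,i}\cap\mathcal T_k},\qquad
a^{(k)}(t,x)=\eta_k\sum_{j=1}^{\mu_k^4-1}\theta_k(t-t_j)
\sum_{i=1}^{2\ell_k}\sigma_{j,i}e_i(x).
\]
The signs are independent and symmetric, and each is known before its pulse
begins. Hence $a^{(k)}$ is predictable. It vanishes for $t\le2\delta_k$. By
\eqref{eq:clark}, $\sigma_{j,i}=\int h_{j,i}\,dW$, where $h_{j,i}\ge0$ is
supported in $I_{j,i}\cap\mathcal T_k$.

The level $k$ is itself drawn at random, near time zero. Let
$J_k=(\delta_k,2\delta_k)\cap\mathcal T_k$, and choose $\lambda_k$ so that
\[
\Omega_k=\{(-1)^kW_{J_k}>\lambda_k\}\quad\text{has probability }2^{-k}.
\]
Put $\Omega_k'=\Omega\setminus\bigcup_{k'>k}\Omega_{k'}$ and
$A_k=\Omega_k\cap\Omega_k'$. Then $\Omega_k'\in\F_{\delta_k}$,
$\PP(\Omega_k')\to1$, and the events $A_k\in\F_{2\delta_k}$ are disjoint. The
potential is
\begin{equation}\label{eq:potential}
a=\sum_{k\ge k_0}\one_{A_k}a^{(k)}.
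\end{equation}
It is predictable, and it equals $a^{(k)}$ on $A_k$. For every $l'$,
\[
\|a^{(k)}\|_{C^{l'}}\le\cC_{l'}\,\mu_k^{-k+4+3n+4l'}\longrightarrow0
\qquad(k\to\infty).
\]
Thus $a$ is a smooth potential, and $\|a\|_{C^l}\le\varepsilon$ if $k_0$ is large.

\subsubsection{Proof of Theorem~\ref{thm:unique}}

\begin{proof}
We may assume that $O$ is a ball of radius at most $1/8$ and that $q\le1$. Fix
$0\le\phi\in C_c^\infty(O)$. It suffices to show that
$\langle y(0),\phi\rangle=0$. Choose $\chi\in C_c^\infty(O;[0,1])$ equal to one
on the $r$-neighborhood of $\operatorname{supp}\phi$, for some $r>0$. Constants
may now depend on $y,\Sigma,\zeta,q,\phi,\chi$, but not on $k$ or $x_0$. We take
$k$ large and omit the index $k$ from $\mu,\eta,\delta$.

\textbf{Step 1. Estimate the negative part of $\Sigma$.}
Let $N_k=\|\Sigma^-\|_{L^2(\mathcal T_k\times O)}$. Then
$\|N_k\|_{L^2(\Omega)}\le\cC$, and \eqref{eq:onesided} gives
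$\|N_k\|_{L^q(\Omega)}\le\cC\varepsilon_k$. By H\"older's inequality,
$\|N_k\|_{L^{3/2}(\Omega)}\le\cC\varepsilon_k^\vartheta$ for some
$\vartheta=\vartheta(q)>0$. Consequently, for every $h$ as in \eqref{eq:clark}
with $J\subset\mathcal T_k$,
\begin{equation}\label{eq:negative}
\E\int_0^Th\,\|\Sigma^-\|_{L^2(O)}\,dt
\le\E\bigl[\|h\|_{L^2(0,T)}N_k\bigr]\le\cC\varepsilon_k^\vartheta.
\end{equation}

\textbf{Step 2. Condition on the signs.}
Order the pairs $\iota=(j,i)$ of level $k$ chronologically. Let $\mathcal G$ be
the finite $\sigma$-field generated by all the $\sigma_\iota$, and let
$\mathcal G_{\iota-}$ be generated by those preceding $\sigma_\iota$. We claim
that, for $\beta\in L^2_{\mathbb F}(t_1,T;\R)$,
\begin{equation}\label{eq:projection}
\E\Bigl[\int_{t_1}^T\beta\,dW\Bigm|\mathcal G\Bigr]
=\sum_\iota\sigma_\iota\,
\E\Bigl[\int_{t_1}^T\beta h_\iota\,dt\Bigm|\mathcal G_{\iota-}\Bigr].
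\end{equation}
To see this, split $(t_1,T)$ into the intervals $I_\iota$ and
$(t_j+\delta,t_{j+1})$. Let $M$ be the stochastic integral over one of them, say
$(s,s')$. The signs drawn after $s'$ are independent of $\F_{s'}$, so they can be
dropped from the conditioning. If no sign is drawn in $(s,s')$, the remaining
signs are $\F_s$-measurable and $\E[M\mid\mathcal G]=0$. If $(s,s')=I_\iota$,
then $\sigma_\iota$ is symmetric and independent of $\mathcal G_{\iota-}$, so
\[
\E[M\mid\mathcal G]=\E[M\mid\mathcal G_{\iota-}]
+\sigma_\iota\,\E[M\sigma_\iota\mid\mathcal G_{\iota-}].
\]
The first term vanishes, and It\^o's isometry evaluates the second. This proves
\eqref{eq:projection}.

For $t\ge t_1$ set
\[
\overline y(t)=\E[\one_{A_k}y(t)\mid\mathcal G],\qquad
g_\iota^\pm(t)=\E[\one_{A_k}h_\iota(t)\Sigma^\pm(t)\mid\mathcal G_{\iota-}]\ge0.
\]
Recall that $A_k\in\F_{t_1}$, that $a=a^{(k)}$ on $A_k$, and that $a^{(k)}$ is
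$\mathcal G$-measurable. By \eqref{eq:local} and \eqref{eq:projection}, on each
atom of $\mathcal G$,
\begin{equation}\label{eq:conditioned}
\partial_t\overline y=\Delta\overline y+a^{(k)}\overline y
+\sum_\iota\sigma_\iota(g_\iota^+-g_\iota^-)\quad\text{in }(t_1,T)\times O,
\qquad\overline y(T)=0.
\end{equation}
The value $\overline y(t_j)$ depends only on the signs drawn before $t_j$. In
particular, $\overline y(t_1)=\E[\one_{A_k}y(t_1)]$ is deterministic.

There are $n_k\le\cC\mu^{4+3n}$ signs, and each atom of $\mathcal G$ has
probability $2^{-n_k}$. Hence \eqref{eq:negative} and the choice of
$\varepsilon_k$ give, for large $k$,
\begin{equation}\label{eq:gminus}
\Bigl\|\sum_\iota\|g_\iota^-\|_{L^1(t_1,T;L^2(O))}\Bigr\|_{L^2(\Omega)}
\le\cC\,2^{n_k/2}n_k\,\varepsilon_k^\vartheta\le e^{-\mu}.
\end{equation}

\textbf{Step 3. Localize and iterate the pulse estimate.}
Let $x_0\in\operatorname{supp}\phi$ and $w=e^{-\mu|x-x_0|^4}$. Regard
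$f=w\chi\overline y$ as a function on $\TT$. By \eqref{eq:conditioned},
\[
f'=Lf+a^{(k)}f+\sum_\iota\sigma_\iota\,w\chi g_\iota^++F,\qquad
F=-w[\Delta,\chi]\overline y-\sum_\iota\sigma_\iota\,w\chi g_\iota^-.
\]
Testing against smooth solutions of the adjoint equation shows that $f$ is the
mild solution. On the support of $\nabla\chi$ we have $|x-x_0|\ge r$, so
\[
\|w[\Delta,\chi]\overline y\|_{H^{-1}(\TT)}
\le\cC\mu e^{-\mu r^4}\|\overline y\|_{L^2(O)}.
\]
With \eqref{eq:gminus}, this gives
$\E\|F\|_{L^1(t_1,T;\mathcal H)}^2\le\cC e^{-c\mu}$.

We apply Lemma~\ref{lem:pulse} on each $[t_j,t_{j+1}]$, with
$g_i=w\chi g_{j,i}^+$. Since $f(T)=0$ and there are fewer than $T/(2\delta)$
steps,
\[
\mathscr L(f(t_1))\le\cC\eta^{-1}e^{5T\mu^{2/3}-c\mu}\le\eta^{5/2}
\]
for large $k$. The last inequality uses $k\log\mu_k=o(\mu_k)$. The function
$f(t_1)$ is deterministic and $|f(t_1)|\le\cC$. By \eqref{eq:norms} and
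\eqref{eq:functional},
\[
\Bigl|\int_Oe^{-\mu|x-x_0|^4}\chi(x)\,\overline y(t_1,x)\,dx\Bigr|
\le\cC\eta^{5/4}.
\]
Let $\omega_k$ be the probability density on $\R^n$ proportional to
$e^{-\mu|x|^4}$. Its normalizing factor is a constant times $\mu^{n/4}$, and
$\mu^{n/4}\le\eta^{-1/4}$. Put $\phi_k=\chi\,(\omega_k*\phi)$. Then $\phi_k\ge0$
and $\phi_k\to\phi$ in $C^2$. Integrating the last estimate against
$\phi(x_0)\,dx_0$, we find
\begin{equation}\label{eq:small}
\bigl|\E[\one_{A_k}\langle y(2\delta),\phi_k\rangle]\bigr|\le\cC\eta.
\end{equation}

\textbf{Step 4. Return to time zero.}
By \eqref{eq:clark}, $\one_{\Omega_k}=2^{-k}+(-1)^k\int h\,dW$, with $h\ge0$
supported in $J_k\subset(\delta,2\delta)$. On $A_k$ the potential vanishes up to
time $2\delta$. Hence \eqref{eq:local} gives
\begin{align*}
\E[\one_{A_k}\langle y(2\delta),\phi_k\rangle]
={}&2^{-k}\,\E[\one_{\Omega_k'}\langle y(\delta),\phi_k\rangle]
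+\E\Bigl[\one_{A_k}\int_\delta^{2\delta}\langle y,\Delta\phi_k\rangle\,dt\Bigr]\\
&+(-1)^k\,\E\Bigl[\one_{\Omega_k'}\int_\delta^{2\delta}
h\,\langle\Sigma,\phi_k\rangle\,dt\Bigr].
\end{align*}
The second term on the right is $O(\delta)$. By \eqref{eq:negative}, the last
expectation is at least $-\cC\varepsilon_k^\vartheta$. Using \eqref{eq:small} and
$\mu_k\ge2^k$, we obtain
\[
(-1)^k\,\E[\one_{\Omega_k'}\langle y(\delta_k),\phi_k\rangle]
\le\cC\,2^k\bigl(\eta_k+\delta_k+\varepsilon_k^\vartheta\bigr)\longrightarrow0.
\]
The expectation on the left tends to $\langle y(0),\phi\rangle$. Letting
$k\to\infty$ through even and through odd values shows that this number is zero.
\end{proof}

The applications use the following enlargement of a degenerate gain. It absorbs
the term $a_2y$.

\begin{lemma}\label{lem:weight}
If $\gamma$ is degenerate, there is $\varrho\ge1$ in
$\bigcap_{r<\infty}L^r(0,T)$ such that $|\gamma|+1/\varrho$ is degenerate.
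\end{lemma}

\begin{proof}
Let $(I_j)$ list the intervals in $(0,T)$ with rational endpoints, each
infinitely often. Choose $E_j\subset I_j\cap\{|\gamma|\le1/j\}$ with
$0<|E_j|\le2^{-j}$. The function $\varrho=1+\sum_jj\one_{E_j}$ lies in every
$L^r$ with $r<\infty$, and $|\gamma|+1/\varrho\le2/j$ on $E_j$.
\end{proof}

\section{Sharp Integrability of the Diffusion Control}\label{sec:integrability}

\subsection{Formulation of the result}

In this section $\gamma=1$.

\begin{theorem}\label{thm:integrability}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $|a_1|,|a_2|\le M$. Every $y_0\in H$ has a null control such that,
almost surely,
\[
\|u\|_{L^\infty((0,T)\times G_0)}+\|v\|_{L^2(0,T;H)}\le\cC\|y_0\|_H.
\]
The constant depends only on $G,G_0,T$ and $M$.
\item Let $l\in\mathbb N$ and $\varepsilon>0$. There is a smooth potential $a_1$
with $\|a_1\|_{C^l}\le\varepsilon$ for which the following holds, whatever the
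bounded predictable coefficient $a_2$. If $y_0$ does not vanish almost everywhere
in $G\setminus\overline{G_0}$, then every null control satisfies
\[
\E\|v^+\|_{L^p(0,T;H)}^q=\E\|v^-\|_{L^p(0,T;H)}^q=\infty
\qquad\text{for all }p\in(2,\infty],\ q>0.
\]
In particular, $v$ is neither essentially bounded above nor essentially bounded
below.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:integrability}}

\begin{proof}
\textbf{Step 1. Prove (i).}
We may assume $y_0\ne0$. We begin with the smoothing phase used in \cite{LW}. On
$(0,T/2)$ let $y$ solve $y_t=\Delta y+a_1y$ pathwise, and take $u=0$ and
$v=-a_2y$. The energy estimate and parabolic smoothing give, almost surely,
\[
\sup_{t\le T/2}\|y(t)\|_H+\|y(T/2)\|_{H_0^1(G)}\le\cC\|y_0\|_H.
\]
By \cite[Theorem~3.1]{FCZ}, the deterministic heat equation with a potential
bounded by $M$ has a null control on $(T/2,T)\times G_0$ whose $L^\infty$ norm is
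at most $\cC(G,G_0,T,M)$ times the $L^2$ norm of the initial state. We apply this
for each $\omega$, with initial state $y(T/2,\omega)$. By maximal $L^2$
regularity, the controlled trajectory has norm at most $\cC\|y_0\|_H$ in
\[
H^1(T/2,T;H)\cap L^2(T/2,T;H^2(G)\cap H_0^1(G)).
\]
Theorem~\ref{thm:bounded} now applies with $s=T/2$, $R=\cC\|y_0\|_H$ and
$K=\{z\in L^2(G_0):|z|\le\cC\|y_0\|_H\text{ a.e.}\}$. Joining the two phases
proves (i).

\textbf{Step 2. Prove (ii).}
Let $\varrho$ be given by Lemma~\ref{lem:weight} for the zero gain. Let $a_1$ be
the potential of Theorem~\ref{thm:unique} for the degenerate gain $1/\varrho$.
Suppose that a null control has $\E\|v^-\|_{L^p(0,T;H)}^q<\infty$, with $p>2$. We
may assume $q\le2$.

In $O=G\setminus\overline{G_0}$ the state solves \eqref{eq:local} with
\[
\Sigma=a_2y+v\ge-\zeta/\varrho,\qquad \zeta=\varrho\,(|a_2y|+v^-).
\]
The process $\varrho a_2y$ is square integrable, because $\varrho\in L^2(0,T)$
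and $\sup_t\E\|y(t)\|_H^2<\infty$. Moreover,
\[
\|\varrho v^-\|_{L^2(0,T;H)}\le\|\varrho\|_{L^r(0,T)}\|v^-\|_{L^p(0,T;H)},
\qquad\frac1r=\frac12-\frac1p>0.
\]
Thus \eqref{eq:onesided} holds, and Theorem~\ref{thm:unique} gives $y_0=0$ in
$O$. This is a contradiction. The assertion for $v^+$ follows by replacing
$(y,u,v)$ with $(-y,-u,-v)$.
\end{proof}

\begin{remark}
The potential \eqref{eq:potential} depends on the past of $W$, and not only on
$W(t)$. We make no claim for potentials of the form $a(t,x,W(t))$. The
obstruction concerns reaching zero exactly with square-integrable controls. It
does not exclude approximate null controllability.
\end{remark}

\section{Necessity of a Bounded Right Inverse on a Time Interval}\label{sec:gain}

We return to a general gain $\gamma\in L^\infty(0,T)$. For diffusion control
operators $\gamma(t)\operatorname{Id}_H$, the right-inverse hypothesis of
\cite[Corollaries~2.5 and~2.6]{LW} can be restricted to a subinterval when the
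target is zero. No further weakening is possible.

\begin{theorem}\label{thm:gain}
Assume that $G\setminus\overline{G_0}\ne\emptyset$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all bounded predictable $a_1,a_2$ and all $y_0\in H$, system
\eqref{eq:system} has a null control.
\item There is a nonempty open interval $I\subset(0,T)$ with
$\operatorname{ess\,inf}_I|\gamma|>0$.
\end{enumerate}
If \textup{(ii)} fails, there is a smooth potential $a_1$, as small as we wish in
any prescribed $C^l$ norm, such that for every $a_2$ all null controllable
initial states vanish in $G\setminus\overline{G_0}$.
\end{theorem}

\begin{proof}
Suppose that (ii) holds on $I=(s,r)$. By \cite[Theorem~3.1]{LW}, the system with
gain one can be steered on $(s,r)$ from any state in $L^2_{\F_s}(\Omega;H)$ to
zero by square-integrable predictable controls. Divide the diffusion control by
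$\gamma$, and use zero controls outside $I$. This proves (i).

If (ii) fails, then $\gamma$ is degenerate. Take $\varrho$ from
Lemma~\ref{lem:weight}, and let $a_1$ be the potential of
Theorem~\ref{thm:unique} for the gain $|\gamma|+1/\varrho$. For any controls,
\[
|a_2y+\gamma v|\le(|\gamma|+1/\varrho)\,\zeta,\qquad
\zeta=\varrho|a_2y|+|v|\in L^2(\Omega\times(0,T)\times G).
\]
Hence $y(T)=0$ forces $y_0=0$ in $G\setminus\overline{G_0}$.
\end{proof}

\begin{remark}
For $\gamma=\one_{\mathcal T}$, condition (ii) says that $\mathcal T$ contains an
interval up to a null set. It fails for Cantor sets of measure arbitrarily close
to $T$, even though the drift control acts at all times. It also fails for the
gain $1/\varrho$ of Section~\ref{sec:integrability}, whose inverse lies in every
$L^r(0,T)$ with $r<\infty$.
\end{remark}

\section{Energy Tails for Terminal Random Targets}\label{sec:targets}

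The pathwise bound of Theorem~\ref{thm:bounded} does not extend to bounded random
targets. For them the lifting already gives the optimal type of tail. Let
$\varphi_1$ be the normalized first Dirichlet eigenfunction of $-\Delta$ in $G$,
with eigenvalue $\lambda_1$.

\begin{proposition}\label{prop:targets}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\widetilde X\in L^2_{\F_T}(\Omega;H^1(s,T;H))$. Assume that
$\widetilde X(s)$ is $\F_s$-measurable and that
$\|\widetilde X'\|_{L^1(s,T;H)}\le R$ almost surely. Then the martingale
integrand $\Sigma$ of $X(t)=\E_t\widetilde X(t)$ satisfies
\[
\E\exp\Bigl(\frac1{6R^2}\int_s^T\|\Sigma\|_H^2\,dt\Bigr)\le2.
\]
\item Let $a_1=a_2=0$, $\gamma=1$, $z\in H$ and $b>0$. Suppose that $u$ is bounded
and that $(u,v)$ steers \eqref{eq:system} to $y(T)=z+b\,\sgn(W(T))\varphi_1$. Then
there are $c,\cC>0$ such that
\[
\PP\Bigl(\int_0^T\|v\|_H^2\,dt>r\Bigr)\ge c\,e^{-\cC r}
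\qquad\text{for all }r\ge0.
\]
\end{enumerate}
\end{proposition}

The samplewise trajectories used in \cite[Theorem~5.2]{LW} satisfy the hypothesis
of (i). The lifted state is then bounded in $H$, so the energy of
$v=\Sigma-a_2y$ also has an exponential moment. For suitable $z$ and $b$, the
target in (ii) is one of the targets of that theorem: take a constant reference
control and the reference initial state $be^{\lambda_1T}\sgn(W(T))\varphi_1$.

\begin{proof}
\textbf{Step 1. Prove the upper bound.}
This is the classical energy inequality for BMO martingales. By
\cite[Lemma~2.3]{LW}, $dX=\E_t\widetilde X'(t)\,dt+\Sigma\,dW$. Also
$\|X(t)-X(s)\|_H\le R$. It\^o's formula for $\|X-X(s)\|_H^2$ gives
\[
\E_t\int_t^T\|\Sigma\|_H^2\,dr\le R^2+2R\,\E_t\int_t^T\|\widetilde X'\|_H\,dr
\le3R^2.
\]
Write the $j$th power of $\int_s^T\|\Sigma\|_H^2\,dt$ as $j!$ times an integral
over ordered times, and apply this bound $j$ times. The $j$th moment is then at
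most $j!\,(3R^2)^j$. Summing the exponential series proves (i).

\textbf{Step 2. Compare two martingales.}
Choose $t_0<T$ so close to $T$ that
$\int_{t_0}^T|\langle\one_{G_0}u,\varphi_1\rangle|\,dt\le b/4$ almost surely. Put
\[
M(t)=b^{-1}\int_{t_0}^te^{-\lambda_1(T-r)}\langle v(r),\varphi_1\rangle\,dW(r).
\]
The equation for $\langle y,\varphi_1\rangle$ shows that
$\sgn W(T)=\zeta_0+\zeta_1+M(T)$, where $\zeta_0$ is $\F_{t_0}$-measurable and
$|\zeta_1|\le1/4$. Thus the continuous martingale $\mathfrak m(t)=\E_t\sgn W(T)$
satisfies
\begin{equation}\label{eq:track}
|\mathfrak m(t)-\zeta_0-M(t)|\le1/4,\qquad t_0\le t\le T.
\end{equation}

\textbf{Step 3. Count crossings.}
Let $\tau_0\le\tau_1\le\cdots$ be the successive times after $t_0$ at which
$\mathfrak m$ equals $\frac12,-\frac12,\frac12,\dots$, with the value $T$ if the
level is not reached. We have $c_0:=\PP(\tau_0<T)>0$. Since
$\mathfrak m(T)=\pm1$, optional stopping gives $\PP(\tau_j<T)=c_03^{-j}$. By
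\eqref{eq:track},
\[
M_j:=\sum_{i=1}^j(-1)^i\bigl(M(\tau_i)-M(\tau_{i-1})\bigr)\ge j/2
\quad\text{on }\{\tau_j<T\}.
\]
The variable $M_j$ is the terminal value of a continuous martingale whose
quadratic variation is at most $\langle M\rangle_T$. Hence
$\E\exp(8M_j-32\langle M\rangle_T)\le1$, and therefore
\[
\PP\bigl(M_j\ge j/2,\ \langle M\rangle_T\le j/16\bigr)\le e^{-2j}.
\]
It follows that $\PP(\langle M\rangle_T>j/16)\ge c_03^{-j}-e^{-2j}$, which is at
least $c_03^{-j}/2$ for large $j$. Since
$\langle M\rangle_T\le b^{-2}\int_0^T\|v\|_H^2\,dt$, this proves (ii).
\end{proof}

\appendix

\section{Proof of the Estimates for the Conjugated Heat Flow}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
All the norms are translation invariant, so we take $x_0=0$. Write
$\mathcal K=L-\Delta$. Constants $\cC_m$ may depend on $m$, but not on $\mu$.

\textbf{Step 1. Compare with the heat semigroup.}
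For $0<t\le1$, the operator $e^{t\Delta}$ maps $H^{-n-1}$ to $H^{-n}$ with norm at
most $\cC t^{-1/2}$. Hence
$\|e^{t\Delta}\mathcal K\|_{\mathcal L(\mathcal H)}\le\cC(\mu t^{-1/2}+\mu^2)$.
The integral of this bound over $(0,2\delta)$ is at most $\cC\mu^{-1}$. The
identity
\[
S(t)=e^{t\Delta}+\int_0^te^{(t-r)\Delta}\mathcal KS(r)\,dr
\]
first gives $\|S(t)\|\le2$ on $[0,2\delta]$ for $\mu$ large, and then
\eqref{eq:close}.

\textbf{Step 2. Bound the lower-order part from below.}
Let $f$ be smooth and real. Define $g$ by $\widehat g=\widehat f/\varpi$, and put
\[
g_\alpha=\kappa^{-|\alpha|}\partial^\alpha g,\qquad
\Gamma=\sum_{|\alpha|\le m}g_\alpha^2.
\]
Then $|f|_*^2=\int_\TT\Gamma\,dx$, and
\[
(\mathcal Kf,f)_*=\langle f,\mathcal K^*g\rangle
=\sum_{|\alpha|\le m}\int_\TT g_\alpha
\bigl(\mathcal K^*g_\alpha+\kappa^{-|\alpha|}[\partial^\alpha,\mathcal K^*]g\bigr)\,dx,
\]
where
$\mathcal K^*=\mu^2V-\mu(2\mathbf b\cdot\nabla+\operatorname{div}\mathbf b)$.

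Let $d(x)$ be the distance from $x$ to the origin in $\TT$, and put
$\rho=\kappa d$. We have
\[
V\ge c\,d^6,\qquad|\partial^\nu V|\le\cC_m\,d^{(6-|\nu|)^+},\qquad
|\partial^\nu\mathbf b|\le\cC_m\,d^{(3-|\nu|)^+}\qquad(|\nu|\le m+1).
\]
The operator $2\mathbf b\cdot\nabla+\operatorname{div}\mathbf b$ is antisymmetric.
Since $\mu=\kappa^4$,
\[
\sum_\alpha\int_\TT g_\alpha\,\mathcal K^*g_\alpha\,dx=\mu^2\int_\TT V\Gamma\,dx
\ge c\kappa^2\int_\TT\rho^6\Gamma\,dx.
\]
By Leibniz's rule, $\kappa^{-|\alpha|}[\partial^\alpha,\mathcal K^*]g$ is a linear
combination, with coefficients depending only on $\alpha$, of terms
\[
\kappa^{8-|\nu|}(\partial^\nu V)\,g_{\alpha'}\quad\text{and}\quad
\kappa^{5-|\nu|}(\partial^\nu\mathbf b_j)\,g_{\alpha'},\qquad
1\le|\nu|\le m+1,\quad|\alpha'|\le m.
\]
Each of these is bounded by $\cC_m\kappa^2(1+\rho)^5\Gamma^{1/2}$. Therefore
\begin{equation}\label{eq:lower}
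(\mathcal Kf,f)_*\ge\kappa^2\int_\TT\bigl(c\rho^6-\cC_m(1+\rho)^5\bigr)\Gamma\,dx
\ge-\cC_m\mu^{1/2}|f|_*^2.
\end{equation}

\textbf{Step 3. Split the Laplacian and integrate.}
We have $(\Delta f,f)_*=-\sum_\xi|\xi|^2\varpi(\xi)^{-1}|\widehat f(\xi)|^2$. The
frequencies $|\xi|\le\mu^{1/3}$ contribute at least $-\mu^{2/3}|f|_*^2$. If
$|\xi|>\mu^{1/3}$, then $|\xi|/\kappa\ge|\xi|^{1/4}$. By the choice of $m$ in
\eqref{eq:parameters}, for $\mu$ large,
\[
\frac{|\xi|^2}{\varpi(\xi)}\le\cC_m|\xi|^{2-m/2}=\cC_m|\xi|^{-1-9k-2n}
\le\eta^3(1+|\xi|^2)^{-n}.
\]
Together with \eqref{eq:lower}, this yields
\[
(Lf,f)_*\ge-2\mu^{2/3}|f|_*^2-\eta^3|f|^2.
\]
We apply this to $S(t)f$ and use $\|S(t)\|\le2$. For $t\le2\delta$ and $\mu$
large,
\[
\frac d{dt}\bigl(e^{4\mu^{2/3}t}|S(t)f|_*^2\bigr)
\ge-8e^{4\mu^{2/3}t}\eta^3|f|^2\ge-16\eta^3|f|^2.
\]
Integration over $(0,2\delta)$, with $32\delta\le1$, gives \eqref{eq:slow} for
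smooth $f$. The general case follows by density and \eqref{eq:norms}.
\end{proof}

\end{document}
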